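# A Short, Concentration-Free Proof of the Error Formula for Stratified Sampling of COUNT Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRAT algorithm of Chaudhuri, Das and Narasayya chooses a sample by minimizing a closed-form approximation to the mean squared relative error of COUNT queries. Their principal result is that this approximation becomes exact as the relation grows. We give a short proof that needs no tail bound, no separation of typical from atypical queries, and no distinction between large and small regions. It writes the error as a sum over pairs of records and applies one elementary inequality to every pair. The proof gives explicit bounds: if the workload parameters are fixed with δ < 1 and γ > 0, a sample of k records out of n makes the ratio of true to approximate error 1 + O(k/n), whatever the sizes of the regions. The boundary cases δ = 1 and γ = 0 are covered whenever the variance of the true count grows faster than k.

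## 1 INTRODUCTION

A database system can answer aggregation queries quickly by running them on a precomputed sample. To choose that sample well, it must predict the error on queries that have not yet arrived. Chaudhuri, Das and Narasayya [2] model such queries as random perturbations of a given workload, and predict the mean squared relative error (MSE) by a formula called ApproxMSE. Their Lemma 3 states that, for COUNT queries, the ratio of the two tends to 1 as the number of records n grows. This is the main theorem behind their allocation of samples, and it is the subject of this paper.

The difficulty is that relative error has the true count in its denominator, whereas ApproxMSE has the expected count. The following example shows why the law of large numbers alone does not justify the substitution.

**Example 1.** Sample one record uniformly from a relation of n records, and consider a query that selects a single record. The estimated count is n with probability 1/n and 0 otherwise, so the expected squared relative error is n − 1. Thus a family of queries with total probability of order 1/n could contribute as much to the MSE as all other queries together.

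The argument outlined in [2] sets the atypical queries aside. A proof on those lines must define which queries are typical, bound the probability of the others, bound their error, and check that the product is negligible against the main term. The outline also assumes that every region of the data is large, and defers the general case to [3].

In contrast, we never set any query aside. The sampling variance of a count is a weighted number of pairs consisting of one selected and one unselected record. Fixing such a pair turns the denominator into 1 + Z, where Z is a sum of independent bits. The whole problem then reduces to estimating E[(1+Z)⁻²], which takes a few lines. Apart from the variances of the binomial and hypergeometric distributions, we use only the inequalities of Jensen and Cauchy–Schwarz.

We discuss related work in Section 2 and fix the model in Section 3. Section 4 contains the complete proof. Section 5 examines the assumptions, Section 6 applies the same argument to the choice of strata, and Section 7 concludes.

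## 2 RELATED WORK

The model, the formula and the limit statement are due to [2]. Longer treatments by the same authors are the technical report [3] and the journal paper [4]. We have not examined the proofs in those two texts, so our comparisons refer to the method as described in [2]. We use no lemma from any of the three.

Our tools are classical. Writing a sampling variance as a sum over pairs goes back to Sen [10] and to Yates and Grundy [11]. Removing one summand from a sum of independent bits is the basic step of Chen's method for Poisson approximation [5]. Chao and Strawderman [1] obtain negative moments by integrating a generating function. The closest inequality we know to our Lemma 1 is Lemma 4.1 of Haeupler, Manasse and Talwar [8], which bounds the *first* inverse moment by such an integral. We claim no priority for estimates of this type. Our contribution is to observe that the pair expansion reduces the theorem of [2] to a single such estimate.

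In Section 6, the allocation rule is Neyman's [9], as adapted in [2], and the lower bound follows the idea of Godambe and Joshi [7].

## 3 PRELIMINARIES

### 3.1 The Lifted Workload

Let R be a relation with n records, and let a query Q select R_Q ⊆ R. Given ½ ≤ δ ≤ 1 and 0 ≤ γ ≤ ½, put p_u = δ for u ∈ R_Q and p_u = γ for the other records. A query drawn from the *lifted distribution* $p_{\{Q\}}$ selects each record u independently with probability p_u. This is Equation 1 of [2].

Let X_u be the indicator that u is selected. The true count, its mean and its variance are

$$Y=\sum_u X_u,\qquad \mu=\sum_u p_u,\qquad \sigma^2=\sum_u p_u(1-p_u)\le\mu .$$

### 3.2 Stratified Samples

Partition R into strata R_1, …, R_r of sizes n_1, …, n_r. From R_j we draw k_j ≥ 1 records uniformly, independently of the other strata and of the query. Put k = Σ k_j. We allow sampling with replacement, and sampling without replacement (where k_j ≤ n_j). The estimate Ŷ adds n_j/k_j for each draw from R_j that the query selects.

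Fix the query, and let Y_j be the number of records it selects in R_j. The number of selected draws from R_j is binomial or hypergeometric. Hence Ŷ is unbiased, and the standard variance formulas [6] give

$$E\big[(\hat Y-Y)^2\mid X\big]=\sum_j c_j\,Y_j(n_j-Y_j). \tag{1}$$

Here c_j = 1/k_j with replacement, and c_j = (n_j − k_j)/(k_j(n_j − 1)) without replacement, read as 0 if n_j = 1. In both cases c_j ≥ 0 and

$$\frac{n_j}{k_j}-1\;\le\;(n_j-1)\,c_j\;\le\;\frac{n_j}{k_j}. \tag{2}$$

### 3.3 Error Metrics

The true error is

$$\mathrm{MSE}=E\big[(\hat Y-Y)^2/Y^2\big],$$

averaged over the query and the sample. If Y = 0, then Ŷ = 0 and the answer is exact, so we read 0/0 as 0 inside expectations.

Call the strata *aligned* with Q if each lies inside or outside R_Q. The *fundamental regions* of a workload, which are the strata used in [2], form the coarsest partition aligned with all of its queries. For aligned strata, let θ_j = δ(1−δ) if R_j ⊆ R_Q, and θ_j = γ(1−γ) otherwise. Then σ² = Σ n_jθ_j, and the formula of [2] is

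$$\mathrm{ApproxMSE}=\frac{A}{\mu^2},\qquad\text{where } A=\sum_j\frac{n_j^2\,\theta_j}{k_j}.$$

## 4 PROOF OF THE ERROR FORMULA

### 4.1 Bounding an Inverse Moment

We begin with the one probabilistic estimate that the proof needs.

**Lemma 1:** If Z is a finite sum of independent 0/1 variables and λ = E[Z] > 2, then

$$\frac1{(\lambda+1)^2}\;\le\;E\Big[\frac1{(1+Z)^2}\Big]\;\le\;\frac1{(\lambda-2)^2}.$$

**Proof:** Call the middle quantity a. The lower bound is Jensen's inequality. For the upper bound, write Z = Σ X_t. Since Z − X_t is independent of X_t and is at most Z,

$$E[X_t]\,a\;\le\;E\Big[\frac{X_t}{(1+Z-X_t)^2}\Big]=E\Big[\frac{X_t}{Z^2}\Big].$$

Sum over t. Using 1/z ≤ 1/(1+z) + 2/(1+z)² for z ≥ 1, and then Cauchy–Schwarz, we get

$$\lambda a\;\le\;E\Big[\frac{Z}{Z^2}\Big]\;\le\;E\Big[\frac1{1+Z}\Big]+2a\;\le\;\sqrt a+2a .$$

Hence (λ − 2)√a ≤ 1. ■

### 4.2 Summing over Pairs of Records

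We can now replace the random denominator by a constant. The strata need not be aligned for this step. Summing over ordered pairs of distinct records, define

$$B=\sum_j c_j\sum_{u\ne v\in R_j}p_u(1-p_v).$$

**Lemma 2:** For any strata, if μ > 4, then

$$\frac{B}{(\mu+1)^2}\;\le\;\mathrm{MSE}\;\le\;\frac{B}{(\mu-4)^2}.$$

**Proof:** In (1), we have $Y_j(n_j-Y_j)=\sum_{u\ne v\in R_j}X_u(1-X_v)$. Whenever the term for (u, v) is nonzero, Y = 1 + Z_{uv}, where Z_{uv} counts the selected records other than u and v. Since X_u, X_v and Z_{uv} are independent,

$$\mathrm{MSE}=\sum_j c_j\sum_{u\ne v\in R_j}p_u(1-p_v)\;E\Big[\frac1{(1+Z_{uv})^2}\Big].$$

Each Z_{uv} has mean between μ − 2 and μ. Apply Lemma 1 to every term. ■

### 4.3 Putting It All Together

It remains only to compare B with A.

**Theorem 1:** For strata aligned with Q, if μ > 4 and σ² > 0, then

$$\Big(1-\frac{k}{4\sigma^2}\Big)\Big(\frac{\mu}{\mu+1}\Big)^2\;\le\;\frac{\mathrm{MSE}}{\mathrm{ApproxMSE}}\;\le\;\Big(\frac{\mu}{\mu-4}\Big)^2 .$$

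**Proof:** For aligned strata, B = Σ c_j n_j(n_j − 1)θ_j, so (2) gives A − σ² ≤ B ≤ A. By Cauchy–Schwarz and θ_j ≤ ¼,

$$\sigma^4=\Big(\sum_j n_j\theta_j\Big)^2\le A\sum_j k_j\theta_j\le\frac{Ak}{4}.$$

Thus 1 − k/(4σ²) ≤ B/A ≤ 1. Now divide the bounds of Lemma 2 by A/μ². ■

Since μ ≥ σ² and k ≥ 1, the ratio tends to 1 whenever σ²/k → ∞. Moreover σ² ≥ βn, where β = min{δ(1−δ), γ(1−γ)}. This gives the limit theorem of [2], together with a rate.

**Corollary 1 (Lemma 3 of [2]):** Fix δ < 1 and γ > 0, and let the strata be aligned with Q. If k is fixed, or more generally if k = o(n), then as n → ∞,

$$\frac{\mathrm{ApproxMSE}}{\mathrm{MSE}}=1+O(k/n)\;\longrightarrow\;1 .$$

The implied constant depends only on δ and γ. In particular, only n needs to be large. The query, the number of regions, their sizes and the allocation may all vary with n.

## 5 THE ROLE OF THE ASSUMPTIONS

The statement in [2] does not spell out conditions on δ, γ or k. We show that some conditions are needed, and what holds beyond those of Corollary 1.

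### 5.1 Boundary Values of the Parameters

For fixed k, Theorem 1 also gives the limit at the boundary, provided the number of records with 0 < p_u < 1 tends to infinity. This covers the setting of the outline in [2], where the regions inside and outside R_Q are all large. The exception is (δ, γ) = (1, 0), where both errors vanish and the ratio is undefined.

At the boundary, n → ∞ alone is not enough. Let γ = 0 and δ < 1, and let Q select a single record, which forms a stratum with one draw. Every query is then answered exactly, so MSE = 0, while ApproxMSE = (1−δ)/δ for every n. Likewise, if δ = 1, γ > 0 and Q omits a single record, then MSE = 0 < ApproxMSE.

### 5.2 Large Samples

Without replacement, the condition k = o(n) cannot simply be dropped. If k_j = n_j/2 for all j, then B = A/2, and Lemma 2 shows that MSE/ApproxMSE → ½.

With replacement, it can be weakened. In that case A − B = Σ n_jθ_j/k_j, whose square is at most Ar/4 by Cauchy–Schwarz. If k_j ≤ n_j for all j, then A ≥ σ², so

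$$1-\sqrt{r/(4\sigma^2)}\;\le\;B/A\;\le\;1 .$$

By Lemma 2, the limit then holds whenever σ²/r → ∞, even for a constant sampling fraction.

## 6 EXTENSION TO WORKLOADS

Lemma 2 holds for arbitrary strata, so it also justifies the stratification and allocation steps for COUNT (Lemmas 1 and 4 of [2]). In this section, sampling is without replacement, δ < 1 and γ > 0 are fixed, and n > 4/γ.

Let W consist of COUNT queries Q_i with weights w_i ≥ 0 summing to 1. Its lifted distribution is the corresponding mixture, so MSE(W) = Σ w_i MSE_i. Write p_{iu}, μ_i and B_i for the quantities belonging to Q_i, and note that μ_i ≥ γn. Define

$$s_u=\Big(\sum_i \frac{w_i\,p_{iu}(1-p_{iu})}{\mu_i^2}\Big)^{1/2},\qquad S=\sum_u s_u .$$

On each fundamental region R_j the value s_u is constant, and we put α_j = (n_j s_u)². The weighted sum of the ApproxMSE values is then Σ α_j/k_j. By Cauchy–Schwarz, its minimum over positive reals with Σ k_j = k is S²/k, attained at k_j = k√α_j/S. The next result compares this value with the true error.

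**Theorem 2:** Let W have r fundamental regions.

(a) Every stratification, with any allocation of at most k draws, satisfies

$$\mathrm{MSE}(W)\ge\Big(1-\frac{k}{2n\sqrt\beta}\Big)\Big(1+\frac1{\gamma n}\Big)^{-2}\frac{S^2}{k}.$$

(b) If k > r, the fundamental regions with k_j = min{n_j, ⌈(k−r)√α_j/S⌉} use at most k draws and satisfy

$$\mathrm{MSE}(W)\le\Big(1-\frac4{\gamma n}\Big)^{-2}\frac{S^2}{k-r}.$$

**Proof:** (a) Let π_u be the sampling fraction of the stratum containing u, so that Σ π_u ≤ k. For any p and q,

$$p(1-q)+q(1-p)=p(1-p)+q(1-q)+(p-q)^2 .$$

Summing this over the pairs in each stratum and using (2) gives B_i ≥ Σ_u (1/π_u − 1) p_{iu}(1−p_{iu}). Lemma 2 and Cauchy–Schwarz then yield

$$\Big(1+\frac1{\gamma n}\Big)^{2}\mathrm{MSE}(W)\;\ge\;\sum_u\Big(\frac1{\pi_u}-1\Big)s_u^2\;\ge\;\frac{S^2}{k}-\sum_u s_u^2 .$$

Every p_{iu}(1−p_{iu}) lies in [β, ¼], so max s_u ≤ (min s_u)/(2√β) ≤ S/(2n√β). Hence Σ s_u² ≤ S²/(2n√β), which proves (a).

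(b) Rounding up adds at most r draws to k − r. A region with k_j = n_j has c_j = 0. By (2), any other region contributes at most α_j/k_j ≤ S√α_j/(k−r) to Σ w_iB_i/μ_i². Sum over j and apply Lemma 2. ■

Thus, for k = o(n), no stratification asymptotically improves on the fractional optimum S²/k of the fundamental regions. If also r = o(k), an integer allocation attains that optimum within a factor 1 + o(1).

For fixed k, optimality must be read in the fractional sense. For example, let Q select a single record and let k = 2. The two fundamental regions receive one draw each, and Lemma 2 gives a limiting error of (1−γ)/γ. A single stratum with two draws achieves half of that.

## 7 SUMMARY

We have proved the COUNT error formula of [2] by expanding the sampling variance over pairs of records and bounding one inverse moment. The argument treats all queries and all regions alike. For fixed δ < 1 and γ > 0, it shows that the formula is accurate to a factor 1 + O(k/n), and it also gives bounds on the error of the best stratification. We make no claim about the corresponding formula for SUM, which [2] presents as an approximation without a limit theorem.
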